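\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\allowdisplaybreaks
\title{The Price of Context-Blindness in Batch Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Ji and Zhou showed that a policy planned from $m$ contexts and executed on $n$ more gives least-squares confidence intervals of expected width $\tilde O(\sqrt{d/n}+d/m)$ in dimension $d$. They deduced that, for worst-case regret, a learner that cannot preview the contexts of a batch loses at most one batch.

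We prove that the $d/m$ term is necessary whenever $n\le m\cdot\min\{K,d\}^{1/40}$, where $K$ is the number of arms. The hard instances are built from nearly complete Ruzsa--Szemer\'edi graphs.

We also show that, once rewards are separated by a constant gap, context-blindness can cost a constant fraction of all batches. With $M$ batches and horizon $T$, the optimal context-aware regret is $\tilde\Theta(d(T/d)^{1/M})$. In explicit ranges of $T$, the optimal context-blind regret is the same expression with $M$ replaced by $2M/3+O(1)$ if the mean rewards are bounded, and by $\lceil M/2\rceil$ if only their differences are bounded. For bounded means, we determine the tradeoff for every gap, horizon and number of arms.
\end{abstract}

\section{Introduction}

A batch learner changes its policy only a few times, so each policy must be designed before the data that would justify it are available. In a contextual problem two kinds of data are missing. The learner lacks rewards, which tell it what is good, and it lacks contexts, which tell it how to explore. We ask what the second shortage costs in linear contextual bandits with i.i.d.\ contexts.

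\paragraph{Two Batch Models.} \citet{zjz} isolated this cost by comparing the following settings. A \emph{policy} maps each context set to a distribution over its arms.

\begin{definition}[Context-blind and context-aware learners]
An $M$-batch learner splits $T$ rounds into at most $M$ batches and executes one policy in each. It chooses the length of a batch from the data of earlier batches. A \emph{context-blind} learner chooses the policy from the same data. A \emph{context-aware} learner sees the contexts of the batch after fixing its length and before fixing its policy.
\end{definition}

They found the worst-case regret in both settings, up to logarithmic factors. The answers are close: $M+1$ blind batches are as good as $M$ aware ones.

\paragraph{Single-Phase Learning.} Their algorithms rest on a planning problem \citep[Section 3.1]{zjz}.

\begin{definition}[Minimax expected maximum width]\label{def:W}
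A planner sees $m$ context sets from an unknown distribution $D$, and outputs a policy and a number $\lambda>0$. The policy selects $y_1,\dots,y_n$ from $n$ new context sets. Let $\Lambda=\lambda\I+\sum_t y_ty_t^\top$ and $\alpha_\lambda=\sqrt{\ln(KdT)}+\lambda\sqrt d$. Then $\mathcal W(m,n)$ is the infimum over planners of the supremum over $D$ of
\[
\E\max_{x\in X}\min\{1,\alpha_\lambda\|x\|_{\Lambda^{-1}}\},\qquad X\sim D\text{ independent of the rest}.
\]
\end{definition}

Improving a $\sqrt{d/m}$ term that follows from \citet{zanette}, they proved
\begin{equation}\label{eq:zjz}
\mathcal W(m,n)\le\tilde O\big(\sqrt{d/n}+d/m\big).
\end{equation}
In a blind algorithm, the contexts of batch $k-2$ plan batch $k-1$, whose rewards determine the regret of batch $k$. With batch lengths $T_k$, the $d/m$ term therefore contributes regret $T_kd/T_{k-2}$. This never dominates under the worst-case schedule, so their lower bounds do not say whether it is needed. We show how far it can be improved, and that it governs the regret when there is a gap.

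\subsection{Our Contributions and Technical Ingredients}

Throughout, $K\ge2$, $T\ge d\ge 2M$ and $h=\min\{K,d\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $M$ and $\ln(dKT)$. The instance classes are defined in Section~\ref{sec:pre}.

\subsubsection{The $d/m$ Term Is Necessary}

\begin{theorem}\label{thm:W}
For all $m\ge0$ and $n\ge1$,
\[
\mathcal W(m,n)\ge\Omega\left(\min\left\{1,\ \sqrt{\frac dn}+\min\left\{\frac dm,\frac{d\,h^{1/40}}{n}\right\}\right\}\right).
\]
This holds even if all features have norm at most $d^{20}$.
\end{theorem}

So \eqref{eq:zjz}, capped at $1$, is tight up to logarithms for $n\le mh^{1/40}$. For example, take $K=d$, $m=d^{1.01}$ and $n=d^{1.035}$. Every planner has worst-case width $\Omega(d^{-0.01})$, whereas knowing $D$ would give $\tilde O(d^{-0.0175})$. We have not optimized the exponent $1/40$.

\subsubsection{Optimal Gap-dependent Tradeoff for Bounded Means}

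Suppose that every suboptimal arm is at least $\Delta\in[0,1]$ worse than the best arm of its context. For a function $\ell$, define
\begin{equation}\label{eq:Gamma}
\Gamma(\ell)=\inf_{0=t_{-1}=t_0\le t_1\le\dots\le t_M=T}\ \max_{1\le k\le M}\ t_k\,\ell(t_{k-2},t_{k-1}).
\end{equation}
With $q(0,N)=dh/N$, $q(\infty,N)=d/N$ and $q(m,0)=\infty$, put
\[
q(m,N)=\frac dN\min\Big\{h,\max\big\{1,\sqrt{N/m}\big\}\Big\},\qquad
\ell_{\rm blind}(m,n)=\sup_{\Delta\le\epsilon\le1}\epsilon\min\{1,q(m,n\epsilon^2)\},
\]
and let $\ell_{\rm aware}(m,n)=\ell_{\rm blind}(\infty,n)$.

\begin{theorem}\label{thm:mean}
For every $\Delta\in[0,1]$, the minimax regret over the bounded-mean class is $\tilde\Theta(\Gamma(\ell_{\rm blind}))$ in the context-blind setting and $\tilde\Theta(\Gamma(\ell_{\rm aware}))$ in the context-aware setting.
\end{theorem}

At $\Delta=0$ we have $\ell_{\rm blind}(0,n)=\min\{1,\sqrt{dh/n}\}$, and $\ell_{\rm blind}(m,n)=\sqrt{d/n}$ for $d\le m\le n$. This gives the rates of \citet{zjz}. A constant gap gives different behavior. Define $a_1=a_2=1$ and $a_k=1+(a_{k-1}+a_{k-2})/2$, so that
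\[
a_k=\frac{6k-1-8(-1/2)^k}{9}.
\]

\begin{corollary}\label{cor}
Let $\Delta\in(0,1]$ be a constant. Over the bounded-mean class, the context-aware minimax regret is $\tilde\Theta(d(T/d)^{1/M})$. The context-blind minimax regret is
\[
\tilde\Theta\big(d(T/d)^{1/a_M}\big)\ \text{ if }T\le dh^{a_M},\qquad
\tilde\Theta\big(h^{1-1/M}d(T/d)^{1/M}\big)\ \text{ if }T\ge dh^{2M+1}.
\]
\end{corollary}

In the first range, three blind batches do the work of two aware ones. The reason is that $T_kd/T_{k-2}$ can be improved to $T_kd/\sqrt{T_{k-1}T_{k-2}}$, and no further. By Theorem~\ref{thm:W}, the least-squares widths do not admit this improvement, so our algorithm uses another estimator.

\subsubsection{Half of the Batches Are Lost for Bounded Gaps}

That estimator needs bounded mean rewards. The textbook analysis of LinUCB only bounds their differences within a context \citep[Assumption 19.1]{ls}. Under this weaker assumption, the term $T_kd/T_{k-2}$ is unavoidable for every algorithm.

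\begin{theorem}\label{thm:gap}
Let $\Delta\in(0,1]$ be a constant. Over the bounded-gap class, the context-aware minimax regret is $\tilde\Theta(d(T/d)^{1/M})$. The context-blind minimax regret is
\[
\tilde\Theta\big(d(T/d)^{1/\lceil M/2\rceil}\big)\quad\text{if }T\le d\,h^{\lceil M/2\rceil/40},
\]
and this upper bound holds for every $T$.
\end{theorem}

Thus a large reward baseline, shared by all arms of a context, is harmless to an aware learner and polynomially costly to a blind one.

\subsection{Related Works}

\subsubsection{Batch Bandits}
\citet{perchet} and \citet{gao} studied batch multi-armed bandits, where the gap-dependent regret scales as $T^{1/M}$. \citet{ren} give instance-dependent guarantees for linear bandits with a fixed arm set, where the two settings coincide. For stochastic contexts, \citet{han} treat Gaussian features, and \citet{ruan}, \citet{zjz} and \citet{hanna} obtain near-optimal worst-case regret with $O(\log\log T)$ batches. \citet{yu} do so with rare parameter updates, a more permissive model. To our knowledge, the only earlier separation between blind and aware linear bandits is the first-batch separation of \citet{zjz}.

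\subsubsection{Experiment Planning and Borrowed Tools}
\citet{ruan}, \citet{zanette} and \citet{zjz} give upper bounds on the number of contexts needed for planning. We know of no earlier lower bound matching the $d/m$ term.

From \citet{zjz} we take the elimination framework, the idea of clipped updates, a matrix inequality, and the use of one sub-problem per batch. Our first hard instance extends their instance with frequent and infrequent arms. We handle adaptive batch lengths as in \citet{gao}. Our estimator is a variant of the robust inverse propensity estimator of \citet{camilleri}, and our design is a regularized form of that of \citet{kw}. The graphs are due to \citet{ams}. Hiding the relevant part of a Ruzsa--Szemer\'edi graph is a familiar idea in streaming lower bounds \citep{gkk}.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model and Section~\ref{sec:tec} explains the ideas. Sections~\ref{sec:alg} and~\ref{sec:plan} prove the upper bounds, and Sections~\ref{sec:lb1} and~\ref{sec:lb2} prove the lower bounds. The appendices contain the technical lemmas and the proof of Corollary~\ref{cor}.

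\section{Preliminaries}\label{sec:pre}

\paragraph{Instances.} An instance is a vector $\theta\in\R^d$ and a distribution $D$ over sets of at most $K$ vectors in $\R^d$. In round $t$ an independent $X_t\sim D$ arrives. The learner plays $y_t\in X_t$ and receives $r_t$, which is $y_t^\top\theta$ plus independent centered $1$-sub-Gaussian noise. Our lower bounds use standard Gaussian noise. The \emph{gap} of $x\in X$ is $\max_{x'\in X}(x'-x)^\top\theta$, and the regret is the expected sum of the gaps of the played arms.

In the \emph{bounded-gap class}, all gaps lie in $\{0\}\cup[\Delta,2]$, and $\theta$ and all features have Euclidean norm at most $B=(dT)^{20}$. The upper bounds depend on $B$ only through $\ln B$. The \emph{bounded-mean class} also requires $|x^\top\theta|\le1$ for all features, as in \citet{zjz}. The learner knows the class, including $\Delta$.

\paragraph{Notations.} We write $\|x\|_A^2=x^\top Ax$, $[n]=\{1,\dots,n\}$ and $d/0=\infty$. TV means total variation distance. A \emph{grid} is a real sequence as in \eqref{eq:Gamma}, and its \emph{value} is the maximum in \eqref{eq:Gamma}.

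Every $\ell$ that we use takes values in $(0,1]$, is nonincreasing in both arguments, and equals $1$ when $m\le n\le d$. Hence $\Gamma(\ell)\ge d$. Also, if a nondecreasing sequence has $t_M\ge T$, then capping it at $T$ gives a grid of no larger value.

\section{Technical Overviews}\label{sec:tec}

Take $\Delta=1$, and consider a policy planned from $m$ contexts and executed $n$ times. The regret per round in the next batch is the probability that a context still contains a poorly estimated arm.

\subsection{Upper Bounds}
The proof of \eqref{eq:zjz} shows that a context contains a new direction with probability $\tilde O(d/m)$, and gives up on such contexts. We show that even the expected \emph{number} of new directions is $\tilde O(d/m)$. Contexts with more than $b$ new directions then have probability about $d/(bm)$. Elsewhere, spreading the play over the new directions slows exploration by a factor $b$, which leaves probability $db/n$ uncovered. The choice $b=\sqrt{n/m}$ gives $d/\sqrt{mn}$.

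This calculation credits each round with the second moment of its action distribution. With bounded means, an inverse propensity estimator achieves the corresponding variance.

\subsection{Lower Bounds}
\paragraph{Decoys.} The calculation above is tight. Take about $d/b$ groups of coordinates, each rare enough to be missed by $m$ samples. A context shows $b$ arms of one group, of which only one matters. The policy must guess which.

\paragraph{Induced Matchings and Masks.} To reach $d/m$, the policy must keep guessing after it has seen about $d$ relevant contexts. By then it may have seen every arm many times, and uniform play tries each arm $R\gg1$ times. We therefore make most of those trials worthless.

The arms are the induced matchings of a nearly complete bipartite graph. A context is a left vertex $u$, and offers the matchings that touch $u$. The arms that matter are those touching a secret right vertex $v$. If $u\sim v$, exactly one of them is offered, because the matchings are induced. Their other occurrences are all in the $1/R$ fraction of contexts with $u\not\sim v$. To all arms of such a context we add a common random vector from a reserved subspace. There are fewer such rounds than dimensions in that subspace, so they reveal almost nothing.

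These vectors would disclose $v$. We hide them by adding to every context a much larger vector from a secret subspace of dimension $\Theta(d)$. The planner has too few samples to learn this subspace, so it cannot tell which contexts deviate from it.

\section{Batch Learning: Algorithm and Regret Analysis}\label{sec:alg}

Set
\[
\iota=\ln(2dKT^2),\quad\alpha=7\sqrt\iota,\quad L=\frac1{700\iota},\quad\lambda=B^{-2},\quad\kappa=\frac{L\lambda}T.
\]
For $U\succ0$ and a context set $X$, let $\Phi(U,X)$ be the following distribution on $X$, with ties broken by a fixed measurable rule.
\begin{itemize}
\item \emph{Determinant rule} (bounded means): $\Phi$ maximizes $\det(U+\E_{y\sim\Phi}\,yy^\top)$. We set $Q=q$.
\item \emph{Argmax rule} (bounded gaps): $\Phi$ is a point mass at a maximizer of $\|x\|_{U^{-1}}$. We set $Q(m,N)=d/N+d/m$.
\end{itemize}
Write $A(U,X)=\E_{y\sim\Phi(U,X)}\,yy^\top$.

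The procedure \texttt{Plan} of Section~\ref{sec:plan} turns $m$ context sets into matrices $U_0,\dots,U_m$. On a context $X_t$, its policy draws $j_t$ uniformly from $\{0,\dots,m\}$ and plays $y_t\sim\Phi(U_{j_t},X_t)$.\footnote{If $j_t$ is not logged, it can be drawn afterwards from its conditional law given $(X_t,y_t)$.} From $n$ such rounds we form
\[
G=\lambda\I+\sum_{t=1}^nA(U_{j_t},X_t),\qquad Y_t(x)=x^\top G^{-1}y_tr_t.
\]
Under the argmax rule, $\hat\mu(x)=\sum_tY_t(x)$ is the ridge estimate of $x^\top\theta$. Under the determinant rule we omit from this sum the terms with $|Y_t(x)|>\sqrt{2/\iota}\,\|x\|_{G^{-1}}$. The elimination map is
\[
\mathcal E(X)=\Big\{x\in X:\ \hat\mu(x)+\alpha\|x\|_{G^{-1}}\ge\max_{x'\in X}\big(\hat\mu(x')-\alpha\|x'\|_{G^{-1}}\big)\Big\}.
\]

\begin{algorithm}[h]
\caption{Batch elimination on a grid $t_1,\dots,t_M$}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
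\STATE Let $n_k=\lfloor t_k\rfloor+1$, and write $X^{(k)}=\mathcal E_{k-1}\circ\dots\circ\mathcal E_1(X)$, with $X^{(1)}=X$.
\STATE If at most $2n_k$ rounds remain, play uniformly from $X_t^{(k)}$ in all of them and stop.
\STATE Open a batch of $2n_k$ rounds.
\STATE Run \texttt{Plan} on the sets $X_t^{(k)}$ from the second half of batch $k-1$ (blind; none if $k=1$) or the second half of batch $k$ (aware).
\STATE Execute its policy on the sets $X_t^{(k)}$. Build $G_k$ and $\mathcal E_k$ from the first $n_k$ rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Regret Analysis: Upper Bounds in Theorems~\ref{thm:mean} and~\ref{thm:gap}}

We use two lemmas, proved in Appendix~\ref{app:omit} and Section~\ref{sec:plan} respectively.

\begin{lemma}\label{lem:ci}
For each fixed $x$, $\Pr[\,|\hat\mu(x)-x^\top\theta|>\alpha\|x\|_{G^{-1}}]\le2e^{-\iota}$.
\end{lemma}

\begin{lemma}\label{lem:plan}
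Let $0\le m\le n\le T/2$ and $n\ge1$. Suppose that the $m$ inputs of \texttt{Plan}, the $n$ contexts defining $G$, and a further context $X$ are i.i.d. Let $\omega=\max_{x\in X}\|x\|^2_{G^{-1}}$. For all $u\in(0,1]$,
\[
\Pr[\omega\ge u]\le O(\iota^2)\,Q(m,nu).
\]
\end{lemma}

Fix a round $t$ in batch $k\ge2$. By Lemma~\ref{lem:ci}, with probability at least $1-1/T$ all earlier confidence intervals are valid on $X_t$. Then the optimal arms survive, and every arm of $X_t^{(k)}$ has gap at most $4\alpha\max_{x\in X_t^{(k-1)}}\|x\|_{G_{k-1}^{-1}}$.

Given $\mathcal E_1,\dots,\mathcal E_{k-2}$, the sets used to plan batch $k-1$, those used to build $G_{k-1}$, and $X_t^{(k-1)}$ are i.i.d. Apply Lemma~\ref{lem:plan} with $n=n_{k-1}$, and with $m=n_{k-2}$ (blind, where $n_0=0$) or $m=n$ (aware). Since $Q(m,N/c)\le cQ(m,N)$ for $c\ge1$, we get
\[
\Pr[\mathrm{gap}(y_t)\ge\epsilon]\le\tilde O\big(\min\{1,Q(m,n\epsilon^2)\}\big)\qquad\text{for }\epsilon\in(0,1].
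\]
Each gap is either below $1/T$, or lies in $[\epsilon,2\epsilon]$ for one of the $O(\ln T)$ levels $\epsilon=\min\{1,2^i\max\{\Delta,1/T\}\}$, $i\ge0$. Hence
\[
\E\,\mathrm{gap}(y_t)\le\frac1T+\tilde O(\ell_Q(m,n)),\qquad\text{where }\ell_Q(m,n)=\sup_{\Delta\le\epsilon\le1}\epsilon\min\{1,Q(m,n\epsilon^2)\}.
\]
Batch $k$ has at most $2t_k+2$ rounds, and $n_k\ge t_k$. With a near-optimal grid, the blind regret is therefore $\tilde O(\Gamma(\ell_Q))$. Under both rules $Q(n,n\epsilon^2)\le2d/(n\epsilon^2)$, so the aware regret is $\tilde O(\Gamma(\ell_{\rm aware}))$ in both classes. This proves the upper bounds in Theorem~\ref{thm:mean}. With the evaluation of $\Gamma(\ell_{\rm aware})$ in Appendix~\ref{app:omit}, it also proves the aware upper bound in Theorem~\ref{thm:gap}.

For the blind bound in Theorem~\ref{thm:gap}, note that $\ell_Q(m,n)\le(1+1/\Delta)d/m$ for $m\le n$. Let $\beta=(T/d)^{1/\lceil M/2\rceil}$. The grid $t_k=d\beta^{\lceil k/2\rceil}$, $k\ge1$, has value $O(d\beta)$. \qed

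\section{Learning the Exploration Policy}\label{sec:plan}

Let $f(a)=a/(1+a)$, applied spectrally to PSD matrices. With $A=A(U,X)$, define
\[
C(U,X)=U^{1/2}f(U^{-1/2}AU^{-1/2})U^{1/2},\qquad\chi(U,X)=\Tr(U^{-1}C(U,X))=\Tr((U+A)^{-1}A).
\]
Then $0\preccurlyeq C\preccurlyeq A$, $C\preccurlyeq U$ and $\chi\le\mathrm{rank}\,A\le h$. The quantity $\chi$ measures the number of directions of $X$ that are new relative to $U$. On input $Z_1,\dots,Z_m$, the procedure \texttt{Plan} computes
\[
U_0=\kappa\I,\qquad U_j=U_{j-1}+L\,C(U_{j-1},Z_j).
\]

\subsection{Analysis: Proof of Lemma~\ref{lem:plan}}

For the analysis, continue the recursion with one more independent sample $Z_{m+1}$. Draw an independent uniform $j\in\{0,\dots,m\}$, and abbreviate $A=A(U_j,X)$ and $\chi=\chi(U_j,X)$.

\paragraph{Step 1: few directions are new.} Since $\ln(1+a)\ge a/2$ on $[0,1]$, update $i$ increases $\ln\det U$ by at least $L\chi(U_{i-1},Z_i)/2$. The total increase is at most $d\ln(1+TB^2/\kappa)=O(d\iota)$. The pairs $(U_{i-1},Z_i)$ and $(U_{i-1},X)$ have the same law, so
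\begin{equation}\label{eq:chi}
\E\chi=O\Big(\frac{d\iota}{L(m+1)}\Big).
\end{equation}

\paragraph{Step 2: $G$ dominates $U_m$.} Put $\rho=12L(m+1)/n$ and $\bar C=\frac1{m+1}\sum_{i=0}^m\E_XC(U_i,X)$. Apply Lemma~\ref{lem:dyn} to the $m+1$ updates, with upper bounds $LU_{i-1}$. With probability at least $1-1/T$,
\[
U_m-\kappa\I\preccurlyeq\tfrac32L(m+1)\bar C+26\iota LU_m .
\]
As $26\iota L\le1/2$, this gives $\frac n2\bar C\succcurlyeq\frac2\rho(U_m-2\kappa\I)$.

Given $Z_1,\dots,Z_m$, the matrices $C(U_{j_t},X_t)$ are i.i.d.\ with mean $\bar C$, and are bounded by $U_m$. By Lemma~\ref{lem:dyn} again, $G\succcurlyeq\lambda\I+\frac n2\bar C-26\iota U_m$ with probability at least $1-1/T$. Now $m+1\le2n$ gives $1/\rho\ge26\iota$, and $4\kappa/\rho\le\lambda$. So with probability at least $1-2/T$,
\begin{equation}\label{eq:dom}
U_j\preccurlyeq U_m\preccurlyeq\rho G.
\end{equation}
Note that $\rho\,\E\chi=O(d\iota/n)$ and $2/T\le d/n$.

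\paragraph{Step 3: the argmax rule.} Here $\chi=f(\max_{x\in X}\|x\|^2_{U_j^{-1}})$. If \eqref{eq:dom} holds and $\chi\le1/2$, then $\omega\le2\rho\chi$. By Markov's inequality, $\Pr[\omega\ge u]\le2/T+2\E\chi+2\rho\,\E\chi/u$, which is the claim.

\paragraph{Step 4: the determinant rule.} First-order optimality of $\Phi$ gives, for all $x\in X$,
\[
\|x\|^2_{(U_j+A)^{-1}}\le\Tr((U_j+A)^{-1}A)=\chi,\qquad\text{that is,}\qquad xx^\top\preccurlyeq\chi\,(U_j+A).
\]
Let $\tau=\Tr((G+A)^{-1}A)=\Tr f(G^{-1/2}AG^{-1/2})$. The matrix $A$ and the $n$ summands of $G$ are exchangeable, so $\E\tau\le d/(n+1)$. If $\tau\le1/2$, then $A\preccurlyeq2\tau G$. Together with \eqref{eq:dom}, this yields $\omega\le\chi(\rho+2\tau)$. Therefore
\[
\Pr[\omega\ge u]\le\frac2T+\frac{2d}n+\frac{2\rho\,\E\chi}u+\Pr[\chi\tau\ge u/4].
\]
The first three terms are $O(\iota d/(nu))$. Since $\chi\le h$, the last is at most $4dh/(nu)$. By Markov's inequality for $\sqrt{\chi\tau}$, Cauchy--Schwarz and \eqref{eq:chi}, it is also at most
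\[
2\sqrt{\E\chi\cdot\E\tau/u}=O\big(\iota d/\sqrt{(m+1)nu}\big).
\]
The smaller of these two bounds is $O(\iota)\,q(m,nu)$. \qed

\section{Regret Lower Bound for Bounded Means}\label{sec:lb1}

\subsection{Reduction to a Single Batch}

Let $d'=\lfloor d/M\rfloor\ge2$ and $\eta=1/(2M)$. A \emph{component} is a prior over instances in $\R^{d'}$, in which each round is \emph{active} with a known probability $p\le1/M$ and otherwise has context $\{0\}$.

An \emph{$(m,n)$-learner} is a randomized procedure that interacts for $\lfloor n\rfloor$ rounds. It is unrestricted in the first $\lfloor m\rfloor$ rounds, and then fixes one policy for the others. At the end it either aborts or outputs a policy. Its \emph{loss} is $0$ if it aborts, and otherwise is the gap incurred by the output on a fresh context. A component is \emph{$(m,n,\nu)$-hard} if every $(m,n)$-learner satisfies
\[
\E[\mathrm{loss}]\ge\nu\,(\Pr[\text{no abort}]-\eta).
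\]
It is \emph{strongly} hard if its context distribution is deterministic and the inequality also holds for fully adaptive learners that see all $\lfloor n\rfloor$ contexts in advance.

\begin{lemma}\label{lem:sum}
Suppose that for all $0\le m\le n$ there is an $(m,n,c\,\ell(m,n))$-hard component. Then on some direct sum of $M$ of these components, every blind $M$-batch algorithm has prior-averaged regret at least $c\,\Gamma(\ell)/(4M)$. If the components are strongly hard, the same holds for aware algorithms.
\end{lemma}

\begin{proof}
Let $\gamma=\Gamma(\ell)/(2M)$, $t_{-1}=t_0=0$, $\ell_k=\ell(t_{k-2},t_{k-1})$ and $t_k=t_{k-1}+\gamma/\ell_k$. The increments are nondecreasing, so $t_k\ell_k\le M\gamma<\Gamma(\ell)$ for $k\le M$. Hence $t_M<T$.

Place independent $(t_{k-2},t_{k-1},c\ell_k)$-hard components, $k\in[M]$, on orthogonal subspaces. Each round shows an active context of component $k$ with its probability $p_k$, and shows $\{0\}$ with the remaining probability. Let $\mathcal T_k$ be the end of batch $k$, allowing empty batches. Let $E_k$ be the event that $k$ is the first index with $\mathcal T_k>t_k$. Exactly one $E_k$ occurs, since $\mathcal T_M=T>t_M$.

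We build a $(t_{k-2},t_{k-1})$-learner for component $k$. It runs the algorithm and simulates the other components in its inactive rounds. If $\mathcal T_{k-2}>t_{k-2}$, it aborts. Otherwise the policy of batch $k-1$ is fixed by time $t_{k-2}$. The learner executes this policy until time $t_{k-1}$, discarding the rounds after $\mathcal T_{k-1}$. It can then tell whether $E_k$ occurs. If so, it outputs the policy of batch $k$, and otherwise it aborts. (For $k=1$ there is no interaction.)

On $E_k$, batch $k$ has more than $\gamma/\ell_k$ rounds. The regret is therefore at least
\[
\sum_{k=1}^M\frac\gamma{\ell_k}\cdot c\ell_k\,(\Pr[E_k]-\eta)=\frac{c\gamma}2.
\]
In the aware setting, the output policy places its input at a uniformly random position of batch $k$. It samples the other contexts of that batch from the known distribution, and acts as the algorithm would. The rest is unchanged.
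\end{proof}

Both of our components designate some active contexts as \emph{decisive}. A decisive context has a \emph{critical} arm, whose mean minus the best mean of the other arms is $\xi\epsilon$ for a sign $\xi$.

\begin{lemma}\label{lem:flip}
Suppose that a fresh context is decisive with a probability that is at least $p/2$ and is the same for all instances, and that $\xi$ is then uniform. Suppose that, for every $(m,n)$-learner, the laws of (transcript, fresh context, critical arm) given $\xi=1$ and given $\xi=-1$ are within TV $\eta$. Then the component is $(m,n,p\epsilon/4)$-hard.
\end{lemma}

\begin{proof}
Given $\xi=\pm1$, let $o_\pm$ be the probability of not aborting, and let $c_\pm$ be the probability of not aborting and playing the critical arm. The expected loss on a decisive context is at least $\frac\epsilon2(o_+-c_++c_-)$. We have $c_-\ge c_+-\eta$ and $o_+-c_+\ge o_--c_--\eta$. So this loss is at least $\frac\epsilon2(\max\{o_+,o_-\}-\eta)$, and it is nonnegative.
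\end{proof}

\subsection{The Decoy Component: Lower Bounds in Theorem~\ref{thm:mean}}\label{sec:decoy}

Fix a positive $\epsilon\in[\Delta,1]$, and set
\[
N=n\epsilon^2,\qquad b=\max\Big\{1,\big\lfloor\min\{K-1,\,d'/2,\,\sqrt{N/m}\}\big\rfloor\Big\},\qquad p=\min\Big\{\frac1M,\frac{\eta^2d'b}{16N}\Big\}.
\]
For $n=0$, take $b=1$. Form $J=\lfloor d'/(2b)\rfloor\ge d'/(4b)$ groups of $2b$ coordinates. Independently in each group, choose $b-1$ uniformly random \emph{decoys} $i$ and set $\theta_i=-\epsilon$. The other $b+1$ coordinates are \emph{rare}, and receive independent uniform values $\pm\epsilon$.

An active context picks a uniform group and a uniform rare coordinate in it. It consists of $0$, the unit vectors of the group's decoys, and the unit vector of that rare coordinate. The instance has bounded means. Every active context is decisive, with the rare arm critical.

Call the critical coordinate of the fresh context the \emph{target}. If $b\ge2$, stop the interaction as soon as the target's group appears within the first $m$ rounds. This happens with probability at most $mp/J$, independently of $\xi$. If it does not happen, the fixed policy is independent of the group's hidden variables. In any one later round from that group, the rare coordinate is then uniform among the $b$ coordinates shown. It is played with probability at most $1/b$, and independently it is the target with probability $1/(b+1)$. So the expected number of plays of the target is at most
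\[
\frac{np}{Jb^2}\le\frac{4np}{d'b}.
\]
For $b=1$, this bound holds for any learner and without stopping, by counting appearances.

Condition on the fresh context and on all hidden variables except $\xi$. Each play of the target adds $2\epsilon^2$ to the KL divergence between the two stopped transcripts, in either direction. Pinsker's and Jensen's inequalities bound the TV in Lemma~\ref{lem:flip} by
\[
\ind[b\ge2]\,\frac{4bmp}{d'}+2\sqrt{\frac{Np}{d'b}}\le\frac{\eta^2}4+\frac\eta2\le\eta,
\]
where we used that $b^2m\le N$ if $b\ge2$.

Finally, $d'\ge d/(2M)$ and $b\ge\min\{h,\max\{1,\sqrt{N/m}\}\}/(8M)$. Hence $p=\Omega(M^{-4})\min\{1,q(m,N)\}$. Optimizing $\epsilon$ gives an $(m,n,\Omega(M^{-4})\ell_{\rm blind}(m,n))$-hard component. Taking $b=1$ instead gives a strongly hard component with $\ell_{\rm aware}$ in place of $\ell_{\rm blind}$. Lemma~\ref{lem:sum} completes the proof of Theorem~\ref{thm:mean}. \qed

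\section{Lower Bounds from Induced Matchings}\label{sec:lb2}

\subsection{The Masked Component}

Let $s=\lfloor d'/3\rfloor$, and assume for now that $\min\{K,s\}\ge2^{40}$. Let $R\ge2$ be the largest power of two with $R^{40}\le\min\{K,s\}$. Lemma~\ref{lem:rs} gives a set $V$ of size $R^{20}$, a symmetric relation $\sim$ on $V$, and a coloring $c(u,v)$ of the ordered pairs $u\sim v$ by at most $R^{39}$ colors, such that:
\begin{itemize}
\item[(i)] all vertices have the same number of neighbors, which is at least $(1-1/R)|V|$;
\item[(ii)] if distinct pairs $(u,v)$ and $(u',v')$ have the same color, then $u\not\sim v'$.
\end{itemize}
In particular, distinct pairs that share their first entry, or their second entry, have different colors.

We work in $\R^s\times\R^s\times\R^s$. Let $J=\lfloor s/R^{39}\rfloor\ge s/(2R^{39})$. In the first block, reserve a unit vector $e_{i,c}$ for each $i\in[J]$ and each color $c$. Set
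\begin{equation}\label{eq:p}
p=\min\Big\{\frac1M,\ \frac{\eta s}{16m},\ \frac{\eta Rs}{40n}\Big\}.
\end{equation}

\paragraph{Hidden variables.} Draw independently a uniform $v\in V$, a matrix $H\in\R^{s\times s}$ with i.i.d.\ $\mathcal N(0,d^{12})$ entries, and vectors $\psi\sim\mathcal N(0,d^{12}\I)$ and $\phi\sim\mathcal N(0,d^6\I)$ in $\R^s$. Let the entries $\vartheta_{i,c(u,v)}$, for $i\in[J]$ and $u\sim v$, be independent uniform signs. All other entries of $\vartheta\in\R^s$ equal $-1$. Put
\[
\theta=(\vartheta,\ \psi-H^\top\phi,\ \phi).
\]

\paragraph{Contexts.} An active round draws $i\in[J]$, $u\in V$ and unit vectors $g,z\in\R^s$, all uniformly and independently. Its mask is $\mu=(g,\ Hg+\ind[u\not\sim v]\,z)$, and its context is
\[
\{(0,\mu)\}\cup\{(e_{i,c(u,v')},\mu):v'\sim u\}.
\]
This set has at most $R^{20}+1\le K$ arms. The arm $(e,\mu)$ has mean
\begin{equation}\label{eq:mean}
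\vartheta^\top e+\psi^\top g+\ind[u\not\sim v]\,\phi^\top z.
\end{equation}
All gaps therefore lie in $\{0,1,2\}$.

The context is decisive if $u\sim v$, and its critical arm is the one with $v'=v$. By (ii), no other arm of a decisive context has a color of the form $c(u',v)$. So all other colored arms have $\vartheta$-value $-1$, and the definition of a critical arm holds with $\epsilon=1$. By (i), the probability of a decisive context is at least $p/2$ and does not depend on the instance.

\subsection{Analysis}

We use Lemma~\ref{lem:mask}, which says the following. If a $\mathcal N(0,\sigma^2\I)$ vector is measured in at most $s/2$ random directions, then adaptive shifts of size at most $a$ change the law of the measurements by at most $as/\sigma$ in TV, on average over the directions.

\begin{lemma}\label{lem:secret}
Condition on the set of active rounds, and suppose that at most $s/2-1$ of them are among the first $m$. In each active round, the probability that the context is decisive and an $(m,n)$-learner plays its critical arm is at most $2/|V|$.
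\end{lemma}

\begin{proof}
The action in round $t$ is generated from $X_t$ and the first $\min\{t-1,\lfloor m\rfloor\}$ rounds. These involve at most $s/2$ active contexts. We modify this part of the experiment twice.

First, replace the mean \eqref{eq:mean} by $\psi^\top g$. Condition on everything except $\psi$, including the noise and the learner's random bits. The contexts are then fixed. Each removed term is determined by earlier rewards and has size at most $1+\|\phi\|$. By Lemma~\ref{lem:mask}, the change costs at most $(1+\E\|\phi\|)s/d^6$ in TV.

Second, delete $\ind[u\not\sim v]z$ from the masks. Condition on everything except $H$, and apply Lemma~\ref{lem:mask} to each of its $s$ independent rows. This costs at most $s^2/d^6$.

Since $\E\|\phi\|\le d^{3.5}$, the total cost is at most $1/d\le1/|V|$. These bounds apply jointly with $v$ and the labels $u$, because we conditioned on them. In the modified experiment, the labels and all observations are independent of $v$. The action names at most one $v'$, which equals $v$ with probability at most $1/|V|$.
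\end{proof}

Draw a fresh decisive context, and call the coordinate $(i,c(u,v))$ of its critical arm the \emph{target}. The target is \emph{exposed} if the learner plays an arm with this coordinate in a decisive round. Call an active round \emph{spoiled} if it is not decisive. Let $F$ be the event that at most $s/2-1$ of the first $m$ rounds are active and at most $s/2$ of all rounds are spoiled.

\begin{lemma}\label{lem:exposed}
With probability at least $1-\eta/2$, the event $F$ holds and the target is not exposed.
\end{lemma}

\begin{proof}
By Markov's inequality and (i), $\Pr[F^c]\le4mp/s+2np/(Rs)$. Given the instance and the transcript, the target is uniform over at least $J|V|/2$ coordinates. In a decisive round it can be played only as the critical arm. By Lemma~\ref{lem:secret},
\[
\Pr[F\text{ and exposed}]\le np\cdot\frac2{|V|}\cdot\frac2{J|V|}\le\frac{8np}{Rs}.
\]
By \eqref{eq:p}, the two bounds sum to at most $\eta/2$.
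\end{proof}

\subsection{Proof of Theorem~\ref{thm:W}}

We use only that $\alpha_\lambda\ge\max\{1,\sqrt\lambda\}$. First let the context be $\{e_i\}$ for a uniform $i\in[d]$. If $e_i$ has been played $k$ times, its width is at least $(1+k)^{-1/2}$. Jensen's inequality gives $\mathcal W(m,n)\ge(1+n/d)^{-1/2}$. This supplies the $\sqrt{d/n}$ term, and proves the theorem when $h=O(1)$.

Otherwise take the masked component with $M=1$ and with $m+n$ rounds, and multiply all features by $d^{11}$. A planner followed by its policy is an $(m,m+n)$-learner that ignores rewards. By Lemma~\ref{lem:exposed}, with probability at least $3/4$ the event $F$ holds and the target is not exposed.

On this event, let $w\in\R^s$ be the shortest vector satisfying
\[
w^\top z_t=-\ind[\text{the target is played in round }t]\qquad\text{for all spoiled rounds }t.
\]
If $\Sigma$ is the Gram matrix of these $z_t$, then $\|w\|^2\le s\Tr(\Sigma^{-1})$. By Lemma~\ref{lem:mask} and Markov's inequality, we have $\|w\|\le d^2$ and $\|H\|_F\le d^8$, except with probability $2/d\le1/4$. Then the vector
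\[
\zeta=(e_{\rm target},\ -H^\top w,\ w)
\]
has norm at most $d^{11}$. Its inner product with an unscaled arm $(e,\mu)$ is $e_{\rm target}^\top e+\ind[u\not\sim v]w^\top z$. So $\zeta$ is orthogonal to every played feature, while the scaled critical arm $x$ of the fresh context has $\zeta^\top x=d^{11}$. By Cauchy--Schwarz,
\[
\alpha_\lambda\|x\|_{\Lambda^{-1}}\ge\sqrt\lambda\cdot\frac{\zeta^\top x}{\|\zeta\|_\Lambda}=\frac{d^{11}}{\|\zeta\|}\ge1.
\]
Thus, with probability at least $p/4$, a fresh context has width $1$ and $\|H\|_F\le d^8$. Some distribution with $\|H\|_F\le d^8$ therefore has expected width at least $p/4$, and its features have norm at most $d^{20}$. Finally,
\[
p=\Omega\big(\min\{1,\ d/m,\ dR/(m+n)\}\big)=\Omega\big(\min\{1,\ d/m,\ dh^{1/40}/n\}\big).
\]
This proves the theorem. \qed

\subsection{Lower Bounds in Theorem~\ref{thm:gap}}

The aware bound follows from Corollary~\ref{cor}, since the bounded-gap class contains the bounded-mean class. For the blind bound, we verify the hypothesis of Lemma~\ref{lem:flip} for the unscaled masked component.

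Condition on everything except $\phi$ and the target's sign $\xi$. This determines whether $F$ holds. Let $P_\pm$ be the laws of the transcript given $\xi=\pm1$. Let $P'_\pm$ be the laws when $\vartheta^\top e$ is deleted from the rewards of all spoiled rounds.

On $F$, the deleted terms are adaptive shifts, of size at most $1$, of at most $s/2$ measurements $\phi^\top z_t$. The event $F$ is independent of the $z_t$. So Lemma~\ref{lem:mask} bounds the average TV between $P_\pm$ and $P'_\pm$ on $F$ by $s/d^3$. When run with the same $\phi$, the experiments $P'_+$ and $P'_-$ coincide until the target is exposed. Moving the probability of exposure from $P'_\pm$ back to $P_\pm$ costs another $s/d^3$. By Lemma~\ref{lem:exposed}, the average TV between $P_+$ and $P_-$ is at most
\[
\Pr[F^c]+\Pr[F\text{ and exposed}]+3s/d^3\le\eta.
\]
Hence the component is $(m,n,p/4)$-hard. Since $s=\Omega(d/M)$, we have $p=\Omega(M^{-3})\ell^*(m,n)$, where
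\[
\ell^*(m,n)=\min\{1,\ d/m,\ dh^{1/40}/n\}.
\]
If $\min\{K,s\}<2^{40}$, then $h=O(M)$. In that case the decoy component with $b=\epsilon=1$ is $(m,n,\Omega(M^{-5})\ell^*(m,n))$-hard. In both cases, Lemma~\ref{lem:sum} gives prior-averaged regret $\Omega(M^{-6})\Gamma(\ell^*)$.

Next we enforce the norm constraints. In each masked component, the features have norm at most $3+\|H\|_F$, and $\E\|H\|_F\le d^7$ and $\E\|\theta\|\le d^{11}$. The direct sum therefore violates the bound $B$ with probability at most $2d^{12}/B$. Regret never exceeds $2T$, so these instances contribute at most $4d^{-27}$ to the average. This is negligible, and we discard them.

It remains to bound $\Gamma(\ell^*)$. Let $\beta=(T/d)^{1/\lceil M/2\rceil}\le h^{1/40}$, and suppose that some grid has value $d\beta_0$ with $1\le\beta_0<\beta$. Then
\[
t_k\le d\beta_0/\ell^*(t_{k-2},t_{k-1})\le\max\{d\beta_0,\ \beta_0t_{k-2},\ t_{k-1}\}.
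\]
By induction $t_k\le d\beta_0^{\lceil k/2\rceil}$, so $t_M<T$, a contradiction. Hence $\Gamma(\ell^*)\ge d\beta$. \qed

\section{Conclusion}

The $d/m$ term of \citet{zjz} is the true cost of planning a least-squares experiment over a polynomial range of $n/m$. Planning has little effect on worst-case regret. Under a constant gap it can consume a third of the batches when means are bounded, and half of them when only gaps are bounded. We have not determined $\mathcal W(m,n)$ for all $n>mh^{1/40}$, or the blind bounded-gap regret for horizons beyond the range of Theorem~\ref{thm:gap}. Our proof of Theorem~\ref{thm:W} uses features of polynomial norm, and we do not know whether unit-norm features suffice.

\appendix

\section{Technical Lemmas}

\begin{lemma}[{\citealp[Lemma 1 with $\epsilon=1/2$]{zjz}}]\label{lem:dyn}
Let $W_1,X_1,\dots,W_n,X_n$ be random $d\times d$ matrices with $0\prec W_1\preccurlyeq\dots\preccurlyeq W_n$ and $0\preccurlyeq X_k\preccurlyeq W_k$. Let $Y_k=\E[X_k\mid W_1,X_1,\dots,X_{k-1},W_k]$ and $c=26\ln((n+1)d/\delta)$. Each of the following holds with probability at least $1-\delta$:
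\[
\sum_kX_k\preccurlyeq\frac32\sum_kY_k+cW_n,\qquad\sum_kX_k\succcurlyeq\frac12\sum_kY_k-cW_n.
\]
\end{lemma}

\paragraph{Remark.} \citet{zjz} ask whether the $\ln n$ in $c$ is needed. It is, even for $d=1$. Split time into blocks of length $l=\lfloor\frac14\log_2n\rfloor$. In block $i$, let $W_k=3^i$ and let the $X_k/W_k$ be independent Bernoulli$(1/4)$ variables. After the first block consisting entirely of ones, freeze $W_k$ and set $X_k=0$. Each block succeeds with probability at least $n^{-1/2}$, so some block $i$ succeeds with probability $1-o(1)$. Then $\sum_k(X_k-2Y_k)\ge\frac l2(3^i-\sum_{j<i}3^j)\ge\frac l4W_n$.

\medskip
The next lemma is a bipartite form of the construction in \citet[Section 2.2]{ams}. We include a proof to fix the constants.

\begin{lemma}\label{lem:rs}
For every $R=2^j$ with $j\ge1$, there are a set $V$ of size $R^{20}$, a symmetric relation $\sim$, and a coloring by at most $R^{39}$ colors that satisfy (i) and (ii) of Section~\ref{sec:lb2}.
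\end{lemma}

\begin{proof}
Let $k=4j$ and $V=[32]^k$. Put $u\sim v$ if $u$ and $v$ agree in fewer than $3k/16$ positions. The relative entropy of Bernoulli$(3/16)$ from Bernoulli$(1/32)$ exceeds $0.27$ bits. By Chernoff's bound, the fraction of non-neighbors of each vertex is at most $2^{-k/4}=1/R$. This proves (i).

Let $\mathcal C\subseteq\mathbb F_2^k$ be a maximal linear code whose nonzero words have weight at least $3k/16$. By maximality, the balls of radius $3k/16$ around $\mathcal C$ cover $\mathbb F_2^k$. The binary entropy of $3/16$ is below $0.7$, so $|\mathcal C|\ge2^{0.3k}\ge R$.

A codeword acts on $(u,v)$ by exchanging $u_i$ and $v_i$ for all $i$ in its support. This preserves adjacency. If a nonzero codeword sends an adjacent pair $(u,v)$ to $(u',v')$, then $u$ and $v'$ agree on its support, so $u\not\sim v'$. In particular, the action on adjacent pairs is free. Color each pair by its orbit. Then (ii) holds, and there are at most $|V|^2/R=R^{39}$ colors.
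\end{proof}

\begin{lemma}\label{lem:mask}
Let $s\ge4$ and $k\le s/2$. Let $g_1,\dots,g_k$ be independent uniform unit vectors in $\R^s$, with Gram matrix $\Sigma$. Then $\E\Tr(\Sigma^{-1})\le s$.

Given these vectors, let $\psi\sim\mathcal N(0,\sigma^2\I)$ and $o_i=\psi^\top g_i+w_i$, where $w_i\in[-a,a]$ is a function of $o_1,\dots,o_{i-1}$. The conditional TV between $(o_i)_i$ and $(\psi^\top g_i)_i$ has expectation at most $as/\sigma$.
\end{lemma}

\begin{proof}
The number $1/(\Sigma^{-1})_{ii}$ is the squared distance from $g_i$ to the span of the other vectors. It equals $1$ if $k=1$, and otherwise has law $\mathrm{Beta}(\frac{s-k+1}2,\frac{k-1}2)$. So $\E(\Sigma^{-1})_{ii}=(s-2)/(s-k-1)\le2$.

Write $\Sigma=PP^\top$ with $P$ lower triangular. Then $P^{-1}o$ is a $\mathcal N(0,\sigma^2\I)$ vector plus $P^{-1}w$, and each entry of $P^{-1}w$ is determined by earlier entries of $P^{-1}o$. By the chain rule, the KL divergence of the shifted law from the unshifted law is
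\[
\frac{\E_\psi\|P^{-1}w\|^2}{2\sigma^2}\le\frac{ka^2\,\Tr(\Sigma^{-1})}{2\sigma^2}.
\]
Pinsker's and Jensen's inequalities finish the proof.
\end{proof}

\section{Omitted Proofs}\label{app:omit}

\subsection{Proof of Lemma~\ref{lem:ci}}
Assume $x\ne0$. Condition on the matrices $U_j$, the contexts and the indices $j_t$. Then $G$ is fixed, the $Y_t=Y_t(x)$ are independent, and $\sum_t\E Y_t=x^\top\theta-\lambda x^\top G^{-1}\theta$. The last term has size at most $\sqrt\lambda\,\|\theta\|\,\|x\|_{G^{-1}}\le\|x\|_{G^{-1}}$.

Under the argmax rule the $y_t$ are fixed. So $\sum_t(Y_t-\E Y_t)$ is sub-Gaussian with variance proxy $\|x\|^2_{G^{-1}}$, and the claim follows.

Under the determinant rule, $\E[r_t^2\mid y_t]\le2$. Hence $\sum_t\E Y_t^2\le S:=2\|x\|^2_{G^{-1}}$. Truncation at $\sqrt{S/\iota}$ changes the mean of the sum by at most $\sqrt{S\iota}$. By Bernstein's inequality, the truncated sum is within $(\sqrt2+4/3)\sqrt{S\iota}$ of its mean with probability at least $1-2e^{-\iota}$. The three errors add up to less than $7\sqrt\iota\,\|x\|_{G^{-1}}$. \qed

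\subsection{Proof of Corollary~\ref{cor}}
Replacing a constant $\Delta$ by $1$ changes $\ell_{\rm blind}$ and $\ell_{\rm aware}$ by a factor of at most $\Delta^{-2}$. We may therefore take $\ell_{\rm blind}(m,n)=\min\{1,q(m,n)\}$ and $\ell_{\rm aware}(m,n)=\min\{1,d/n\}$.

For $\beta\ge1$, consider the sequence $t_k=d\beta/\ell(t_{k-2},t_{k-1})$. By monotonicity of $\ell$, it is nondecreasing and dominates every grid of value at most $d\beta$. Its terms increase strictly with $\beta$. Hence $\Gamma(\ell)=d\beta$ whenever $t_M=T$.

In the aware case, $t_k=d\beta^k$.

In the blind case with $\beta\le h$, we have $t_1=t_2=d\beta$. By induction, for $k\ge3$,
\[
t_k=\beta\sqrt{t_{k-1}t_{k-2}}\in[t_{k-1},\ \beta t_{k-1}].
\]
So $t_k=d\beta^{a_k}$, which covers $T\le dh^{a_M}$.

In the blind case with $\beta\ge h^3$, induction gives $t_k=(\beta/h)t_{k-1}\ge h^2t_{k-1}$ for $k\ge2$. So $t_M=d\beta^M/h^{M-1}$, which covers $T\ge dh^{2M+1}$.

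Solving $t_M=T$ in each case and applying Theorem~\ref{thm:mean} proves the corollary. \qed

\end{document}
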